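# A Conservation Law for Quantum Projection Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum projection filter of Gao, Zhang and Petersen (2020) is designed by optimizing over a short time step. We solve the long-run problem for an $n$-level system under one homodyne measurement, assuming a generic Lie algebra rank condition. We consider smooth filters whose initial value has a bounded density, whose state grows subexponentially and whose log-Jacobian is integrable. As its long-run error for a single nonscalar observable tends to zero, such a filter must contract volume at least as fast as the exact filter, whatever its dimension and readout. The limiting rate is an explicit rate times $n$ for perfect detection, and times $n^2$ for imperfect detection. The bound is sharp already with three equations. Moreover, on any connected chart of dimension at least three, the infimum of the long-run error equals the mean square distance from the true state to the submanifold. The filters that prove sharpness are not claimed to be computationally efficient. For a family of weakly coupled lossy systems, contraction of order $n^2$ is necessary at a relative accuracy independent of $n$.

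**Keywords.** Quantum filters; quantum projection filters; model reduction; relative entropy; stochastic flows.

## 1. Introduction

The conditional state of a continuously observed $n$-level quantum system obeys a system of $n^2-1$ stochastic differential equations (SDEs), called the quantum filter (Bouten et al., 2007). A quantum projection filter replaces it by $m$ equations for the coordinates of a point on a submanifold of states. The method goes back to Brigo et al. (1998) in the classical case and to van Handel & Mabuchi (2005) in the quantum case. Its basic question is how accurate $m$ equations can be.

Gao et al. (2019) project the coefficients of the quantum filter onto an exponential family. Following Armstrong et al. (2019), Gao et al. (2020) improve the drift by minimizing a truncated Taylor expansion of the error. They leave error analysis and the choice of submanifold for future work. Ramadan et al. (2023) analyze projection residuals under imperfect detection. A second line of work concerns exact reduction, through Lie algebras, operator algebras and Hankel operators (Amini & Gough, 2019; Grigoletto et al., 2025; Sarlette et al., 2025; Emerson, 2026). Emerson also studies approximation near a reference record. These results do not determine the best long-run accuracy of a nonlinear approximate filter, or the resources that accuracy requires.

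In this paper we show that, for generic systems, the number of equations can be reduced to three, but the rate at which the equations contract volume cannot be reduced. For the filters of Definition 2.1 and the systems of Assumption 2.1, we prove the following.

- A filter that tracks even one nonscalar observable accurately enough contracts volume almost as fast as the exact filter (Theorem 4.1). Its dimension times its fastest decay rate obeys the same bound.
- On every connected chart of dimension at least three, some filter comes arbitrarily close to the nearest-point error, with a contraction rate that exceeds that of the exact filter by arbitrarily little (Theorem 4.2).

Together these give the exact law in Corollary 4.1. Section 5 adds a bound at fixed accuracy.

Several ingredients are known. The relation between contraction and relative entropy is due to Furstenberg (1963) for random matrices and to Baxendale (1989) for stochastic flows. Related balances appear in Mitter & Newton (2005) for the Kalman–Bucy filter, and in Still et al. (2012) and Garner et al. (2017) for the dissipation of predictors. Approximating measurable maps by diffeomorphisms follows Anosov & Katok (1970) and Moser (1965). To our knowledge, the sharp law for approximate filters and its attainment in a fixed dimension are new.

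**Notation.** $\mathbb A$ is the real space of $n\times n$ self-adjoint matrices, with $n\ge2$, and $\mathbb D\subset\mathbb A$ is the set of density matrices. The Hilbert–Schmidt inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$. The trace norm is $\|\cdot\|_1$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. For an invertible positive map $\Phi$ we write $\Phi\cdot\rho=\Phi\rho/\operatorname{Tr}\Phi\rho$. Logarithms are natural. The letter $C$ denotes constants that depend only on the quantum system.

## 2. The Quantum Filter and Its Approximations

Let $H$ be the Hamiltonian, $L$ the coupling operator and $\eta\in(0,1]$ the detection efficiency. The model of Gao et al. (2020) has $\eta=1$. Put

$$
\mathscr L\rho=-\mathrm i[H,\rho]+L\rho L^\dagger-\tfrac12(L^\dagger L\rho+\rho L^\dagger L),\qquad F_1\rho=\sqrt\eta\,(L\rho+\rho L^\dagger),
$$

and let $F_0=\mathscr L-\frac12F_1^2$ and $s(\rho)=\operatorname{Tr}F_1\rho$. The quantum filter and the record $Y$ satisfy

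$$
d\rho_t=\mathscr L\rho_t\,dt+\big(F_1\rho_t-s(\rho_t)\rho_t\big)dW_t,\qquad dY_t=s(\rho_t)\,dt+dW_t,\tag{1}
$$

where $W$ is a Wiener process.

We recall the linear form of (1) (Barchielli & Gregoratti, 2009). One has $\rho_t=\Phi_t\cdot\rho_0$, where

$$
d\Phi_t=F_0\Phi_t\,dt+F_1\Phi_t\circ dY_t,\qquad \Phi_0=\mathrm{id}.
$$

The maps $\Phi_t$, $e^{uF_1}$ and $e^{tF_0}$, for $t\ge0$ and $u\in\mathbb R$, are invertible and completely positive. Under Wiener measure $\mathcal W$, the mean of $\Phi_t$ is $e^{t\mathscr L}$. When the system starts from $\rho$, the law $\mathbb P^\rho$ of the record on $[0,t]$ has density $\operatorname{Tr}\Phi_t\rho>0$ with respect to $\mathcal W$, and

$$
\mathbb E_{\mathcal W}(\operatorname{Tr}\Phi_t\rho)^2\le e^{Ct},\qquad \mathbb E^\rho\log\operatorname{Tr}\Phi_t\rho=\tfrac12\int_0^t\mathbb E^\rho s(\rho_u)^2du.\tag{2}
$$

Unmarked expectations refer to this physical law. The propagator depends continuously on the record, because (Sussmann, 1978)

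$$
\Phi_t=e^{Y_tF_1}U_t,\qquad \dot U_t=e^{-Y_tF_1}F_0e^{Y_tF_1}U_t.\tag{3}
$$

We use different state manifolds $\mathbb K$, multiplicities $N$ and Lie algebras $\mathfrak s$ in the two detection regimes.

- If $\eta<1$, then $\mathbb K=\mathbb D$ with Euclidean volume, $N=n^2$ and $\mathfrak s=\mathfrak{sl}(\mathbb A)$.
- If $\eta=1$, then $\mathbb K$ is the set of pure states with Fubini–Study volume, $N=n$ and $\mathfrak s=\{X\mapsto AX+XA^\dagger:A\in\mathfrak{sl}(n,\mathbb C)\}$.

The following assumption is in force throughout.

**Assumption 2.1.** The traceless parts of the linear maps $F_0$ and $F_1$ generate $\mathfrak s$.

**Lemma 2.1.** For each $n$ and $\eta$, Assumption 2.1 holds for all $(H,L)$ outside a proper real algebraic set.

**Lemma 2.2.** Under Assumption 2.1:

(a) $\sup_{\rho,\rho'\in\mathbb D}\mathbb E^\rho\|\Phi_t\cdot\rho-\Phi_t\cdot\rho'\|_1\to0$ as $t\to\infty$.

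(b) From every initial state, the law of $\rho_t$ converges to the same invariant law $\mu$, which has a bounded density on $\mathbb K$.

(c) Let $X\in\mathbb A$ be nonscalar. If $\operatorname{Tr}X(\Phi_t\cdot\rho)=\operatorname{Tr}X(\Phi_t\cdot\rho')$ almost surely for all $t\le1$, then $\rho=\rho'$.

*Proofs.* See Appendix.

Let $\rho_*=\int\rho\,d\mu$. For real $c$, replace $L$ by $L+cI$ and $H$ by $H-\frac{\mathrm ic}2(L-L^\dagger)$. This preserves the state equation in (1) and Assumption 2.1, and it adds a constant drift to $Y$, which any filter can absorb. We therefore normalize so that $s(\rho_*)=0$, and we write $\sigma^2=\int s^2d\mu$.

By Lemma 2.2(b), $\mathscr L$ is invertible on traceless matrices, so $s=q\circ\mathscr L$ for a linear functional $q$. Itô's formula for $q(\rho_t)$ then gives

$$
\|Y_{t+T}-Y_t\|_2\le C\sqrt T\qquad(T\ge1).\tag{4}
$$

**Definition 2.1.** An *$m$-dimensional filter* is a solution of

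$$
d\theta_t=f(\theta_t)\,dt+g(\theta_t)\circ dY_t,\tag{5}
$$

with $f$ and $g$ smooth on an open subset of $\mathbb R^m$, such that:

1. $\theta_0$ is independent of the record and has a bounded density;
2. $\theta_t$ almost surely stays in the domain, and $\mathbb E\log(1+|\theta_t|)$ is finite and $o(t)$;
3. $\log J_t$ is integrable, where $J_t=\det(\partial\theta_t/\partial\theta_0)$.

Its *contraction rate* is

$$
\chi=\limsup_{t\to\infty}\ -\frac1t\,\mathbb E\log J_t.
$$

For Borel readouts $\theta\mapsto\rho_\theta\in\mathbb D$ and $\theta\mapsto o(\theta)\in\mathbb R$, its *errors* are

$$
\mathcal E=\limsup_{t\to\infty}\mathbb E\|\rho_t-\rho_{\theta_t}\|_F^2,\qquad \mathcal E_X=\limsup_{t\to\infty}\mathbb E|\operatorname{Tr}X\rho_t-o(\theta_t)|^2.
$$

For a linear filter $d\theta=A\theta\,dt+B\,dY$, the rate $\chi=-\operatorname{Tr}A$ is the sum of the decay rates of the modes. Condition 1 asks the filter to tolerate a random initialization error, which may be arbitrarily small. Without it, one could lower $\chi$ at will by appending an unstable coordinate that stays exactly at zero. No restriction is placed on arithmetic precision.

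## 3. The Information Balance of a Filter

Let $y_k=(Y_{k+u}-Y_k)_{0\le u\le1}$. For a random element $\xi$, define the relative entropy

$$
D_k(\xi)=D\big(\operatorname{Law}(\xi,y_k)\,\big\|\,\operatorname{Law}(\xi)\otimes\mathcal W\big).
$$

It cannot increase when $\xi$ is replaced by a function of $\xi$. It is also lower semicontinuous under weak convergence of the joint law.

**Theorem 3.1.** Every filter satisfies

$$
\chi\ge\liminf_{k\to\infty}D_k(\theta_{k+1})-\sigma^2/2.
$$

*Proof.* For almost every $y$, the time-one map $\varphi_y$ of (5) is a diffeomorphism from its open domain onto its image (Kunita, 1990, Section 4.7). Suppose that $\theta_k$ has a density and finite differential entropy $S_k$. Then $(\theta_k,y_k)$ has a density $p$ with respect to $\mathrm{Leb}\otimes\mathcal W$. The density $p'$ of $(\theta_{k+1},y_k)$ satisfies

$$
p'(\varphi_y(\theta),y)=p(\theta,y)/\det D\varphi_y(\theta).
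$$

Write each density as its $\theta$-marginal times a conditional density, and take expected logarithms. This gives

$$
-\mathbb E\log\frac{J_{k+1}}{J_k}=S_k-S_{k+1}+D_k(\theta_{k+1})-D_k(\theta_k).\tag{6}
$$

We check that all terms are finite. Given $(\theta_k,\rho_k)$, the block $y_k$ has law $\mathbb P^{\rho_k}$. Hence, by (2),

$$
D_k(\theta_k)\le D_k((\theta_k,\rho_k))=\tfrac12\int_k^{k+1}\mathbb Es(\rho_u)^2du\longrightarrow\sigma^2/2.
$$

Since $D_k(\theta_{k+1})\ge0$, it follows that $S_{k+1}>-\infty$. Comparison with the density proportional to $(1+|\theta|)^{-m-1}$ gives

$$
S_{k+1}\le C_m+(m+1)\,\mathbb E\log(1+|\theta_{k+1}|),
$$

and the right side is finite and $o(k)$. The entropy $S_0$ is finite by conditions 1 and 2, so (6) holds for all $k$ by induction. Summing (6) and dividing by the number of terms proves the claim. $\square$

We now evaluate this balance for the exact filter. Let $L_0=L-(\operatorname{Tr}L)I/n$ and $M=L_0+L_0^\dagger$, and define

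$$
\chi_*=N\left[\frac{1-\eta}{n}\|L_0\|_F^2+\frac{\eta}{2n}\|M\|_F^2+\frac\eta2\int(\operatorname{Tr}M\rho)^2\,\mu(d\rho)\right].\tag{7}
$$

The log-Jacobian of $\rho\mapsto\Phi\cdot\rho$ on $\mathbb K$ is

$$
j(\Phi,\rho)=N\big(n^{-2}\log\det\Phi-\log\operatorname{Tr}\Phi\rho\big).\tag{8}
$$

For $\eta<1$ this is the Jacobian formula for a real projective map. For $\eta=1$ one has $\Phi\rho=V\rho V^\dagger$ and $\det\Phi=|\det V|^{2n}$, and the Jacobian at a unit vector $\psi$ is $|\det V|^2/|V\psi|^{2n}$. We use (8) to define $j$ for all $\rho\in\mathbb D$.

**Theorem 3.2.** If $\rho_0$ has law $\mu$, then

$$
\mathbb E\,j(\Phi_t,\rho_0)=-\chi_*t\qquad\text{and}\qquad D_0(\rho_1)=\chi_*+\sigma^2/2.
$$

*Proof.* Let $s_0=s(I/n)$. The map $X\mapsto AXB$ has trace $\operatorname{Tr}A\operatorname{Tr}B$, so

$$
\operatorname{tr}F_1=n^2s_0,\qquad \operatorname{tr}F_0=-n(1-\eta)\|L_0\|_F^2-\frac{n\eta}2\|M\|_F^2-\frac{n^2s_0^2}2.
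$$

Insert $\log\det\Phi_t=t\operatorname{tr}F_0+Y_t\operatorname{tr}F_1$ and (2) into (8). The terms involving $s$ and $s_0$ combine into $\frac12(s-s_0)^2=\frac\eta2(\operatorname{Tr}M\rho)^2$. This proves the first identity.

The derivation of (6) also applies to the injective maps $\rho\mapsto\Phi_1\cdot\rho$ of $\mathbb K$. The two entropies are equal by stationarity, and finite by Lemma 2.2(b). Since $D_0(\rho_0)=\sigma^2/2$, the second identity follows. $\square$

## 4. Long-Run Optimal Quantum Projection Filters

We consider two global versions of the design problem of Gao et al. (2020).

*Problem 4.1:* For a given submanifold, minimize $\mathcal E$ over filters.

*Problem 4.2:* For a given observable $X$, find the limit as $\varepsilon\downarrow0$ of

$$
\chi_m(\varepsilon)=\inf\{\chi:\ \text{the filter has dimension }m\text{ and }\mathcal E_X\le\varepsilon\}.
$$

**Theorem 4.1.** Suppose Assumption 2.1 holds, and let $X\in\mathbb A$ be nonscalar. For every $\delta>0$ there is $\varepsilon>0$, depending only on $\delta$, $X$ and the system, with the following property. Every filter with $\mathcal E_X\le\varepsilon$, of any dimension and with any readout, has $\chi\ge\chi_*-\delta$.

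*Proof.* *Step 1: the filter determines the whole state.* Define

$$
\Delta(\rho,\rho')=\int_0^1\mathbb E_{\mathcal W}\Big[\min(\operatorname{Tr}\Phi_1\rho,\operatorname{Tr}\Phi_1\rho')\,\big|\operatorname{Tr}X(\Phi_u\cdot\rho-\Phi_u\cdot\rho')\big|\Big]du.
$$

This function is continuous on $\mathbb D^2$, and it is positive off the diagonal by Lemma 2.2(c). By compactness, for each $\alpha>0$ there is $C_\alpha$ such that

$$
\|\rho-\rho'\|_F^2\le\alpha+C_\alpha\Delta(\rho,\rho').
$$

Let $\hat\rho_k=\mathbb E[\rho_k\mid\theta_k]$, and let $\rho_k'$ be a conditionally independent copy of $\rho_k$ given $\theta_k$. Inside the absolute value in $\Delta(\rho_k,\rho_k')$, add and subtract the output of the filter started from $\theta_k$ and driven by the same record. Bound the minimum by the first density in one term and by the second density in the other. Since $(\theta_k,\rho_k')$ and $(\theta_k,\rho_k)$ have the same law,

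$$
\mathbb E\Delta(\rho_k,\rho_k')\le2\int_k^{k+1}\mathbb E|\operatorname{Tr}X\rho_u-o(\theta_u)|\,du.
$$

Moreover $\mathbb E\|\rho_k-\rho_k'\|_F^2=2\,\mathbb E\|\rho_k-\hat\rho_k\|_F^2$. Therefore

$$
\limsup_{k\to\infty}\mathbb E\|\rho_k-\hat\rho_k\|_F^2\le\alpha/2+C_\alpha\sqrt\varepsilon.\tag{9}
$$

*Step 2: semicontinuity.* Let $\nu$ be the stationary law of $(\rho_1,y_0)$. By Theorem 3.2, $\nu$ has a weak neighborhood on which the relative entropy defining $D_k$ exceeds $\chi_*+\sigma^2/2-\delta$. This neighborhood does not depend on the filter.

By Lemma 2.2(b), the law of $(\rho_{k+1},y_k)$ converges to $\nu$. Choose first $\alpha$ and then $\varepsilon$ small. By (9), the law of $(\hat\rho_{k+1},y_k)$ then lies in the neighborhood for all large $k$. Since $D_k(\theta_{k+1})\ge D_k(\hat\rho_{k+1})$, Theorem 3.1 gives the result. $\square$

For the converse we need a smoothing lemma. Let $\Sigma=\mathbb R\times(\mathbb R/\mathbb Z)$, with points $x=(u,z)$ and area $|\cdot|$.

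**Lemma 4.1.** Let $U=\{|u|<A\}\subset\Sigma$. Let $R:U\to U$ be an injective Borel map such that $|R(E)|=\int_Ee^r$ for all Borel sets $E$, where $|r|\le c_0$. Then there are diffeomorphisms $R_l$, isotopic to the identity with compact support in $U$, whose log-Jacobians satisfy $r_l\ge-c_0-2$, such that $(R_l,r_l)\to(R,r)$ in measure.

*Proof.* See Appendix.

**Theorem 4.2.** Suppose Assumption 2.1 holds. Let $m\ge3$, let $\Theta\subset\mathbb R^m$ be open and connected, and let $\mathbb S=\{\rho_\theta:\theta\in\Theta\}$ be a continuous family of states. For every $\varepsilon>0$ there is a filter, defined on a bounded open subset of $\Theta$, such that

$$
\mathcal E\le\int\operatorname{dist}(\rho,\mathbb S)^2\,\mu(d\rho)+\varepsilon\qquad\text{and}\qquad\chi\le\chi_*+\varepsilon.
$$

*Proof.* One coordinate will integrate the record, one will encode the state, and one will be a clock. Fix a large $T$ and a small $\delta$.

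*Step 1: encoding.* Choose a Borel isomorphism $\iota:\mathbb R/\mathbb Z\to\mathbb K$ that carries Lebesgue measure to normalized volume (Kechris, 1995, Theorem 17.41). For a step $h\le1$ with $T/h$ an integer, put $\Psi_u=e^{-uF_1}e^{hF_0}e^{uF_1}$ and

$$
\pi(u,z)=e^{uF_1}\cdot\iota(z),\qquad R(u,z)=\big(u,\ \iota^{-1}(\Psi_u\cdot\iota(z))\big).
$$

Then

$$
\pi(x+(w,0))=e^{wF_1}\cdot\pi(x),\qquad \pi(Rx)=e^{hF_0}\cdot\pi(x).\tag{10}
$$

The map $R$ is injective. In the sense of Lemma 4.1 it has log-Jacobian $r(u,z)=j(\Psi_u,\iota(z))$. Since $|j(e^{uF_1},\cdot)|\le C|u|$, we have $|r|\le C(1+|u|)$.

*Step 2: an ideal cycle.* A cycle occupies the time interval $[-1,T]$, and $Y$ and $\Phi$ are measured from time $0$. The starting pair $(x_{-1},\rho_{-1})$ may have any law. Given this pair, the record increments have law $\mathbb P^{\rho_{-1}}$.

On $[-1,0]$ let

$$
du=-\beta(t)u\,dt+dY,\qquad dz=\beta(t)u\,dt,
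$$

where $\beta\ge0$ is smooth, is supported in $(-1,0)$ and has integral one. This stage has log-Jacobian $-1$. Under $\mathcal W$, and given $x_{-1}$, the point $x_0$ is a wrapped Gaussian with a fixed nondegenerate covariance. Its density is therefore bounded by a constant. By (2) and the Cauchy–Schwarz inequality, every event $E$ determined by $x_0$ and the record on $[0,T]$ satisfies

$$
\mathbb P(E)\le C_T\,(\mathrm{Leb}\otimes\mathcal W)(E)^{1/2},\tag{11}
$$

uniformly in the starting law.

On $[0,T]$ let $dx=(dY,0)$, and apply $R$ at the times $h,2h,\dots,T$. Since $R$ preserves $u$, (4) gives a constant $C_1$, independent of $T$ and $h$, with

$$
\max(\|u_0\|_2,\|u_T\|_2)\le e^{-1}\|u_{-1}\|_2+C_1\sqrt T.\tag{12}
$$

Call a starting law *moderate* if $\|u_{-1}\|_2\le2(C_1\sqrt T+1)$.

By (10), $\pi(x_t)=\Phi_t^h\cdot\pi(x_0)$, where $\Phi^h_t$ is the alternating product of the maps $e^{\Delta YF_1}$ and $e^{hF_0}$. This is a product-integral scheme for (3). Hence $\Phi^h\to\Phi$ uniformly on $[0,T]$ for every continuous record. By (2), for small $h$ and every starting law,

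$$
\mathbb E\|\pi(x_t)-\Phi_t\cdot\pi(x_0)\|_F^2\le\delta\qquad(0\le t\le T).\tag{13}
$$

By the chain rule, the values of $r$ along the cycle sum to

$$
j\big(e^{-u_TF_1}\Phi_T^he^{u_0F_1},\iota(z_0)\big)\ \ge\ j(\Phi_T^h,\pi(x_0))-C(|u_0|+|u_T|).
$$

We have $\det\Phi_T^h=\det\Phi_T$. Jensen's inequality therefore gives, for all states $\rho$ and $\rho'$,

$$
\mathbb E^\rho\big[j(\Phi_T^h,\rho')-j(\Phi_T,\rho)\big]\ge-N\log\operatorname{Tr}\Big[\big(e^{hF_0}e^{hF_1^2/2}\big)^{T/h}\rho'\Big].
$$

By the Trotter formula, the right side tends to zero uniformly as $h\to0$. Fix $h$ so small that it exceeds $-1$ and (13) holds. For moderate starting laws, the total log-Jacobian $\ell$ of the cycle then satisfies

$$
\mathbb E\ell\ge\mathbb E\,j(\Phi_T,\rho_0)-C\sqrt T.\tag{14}
$$

*Step 3: smoothing.* We make three modifications, in order.

First, replace $R$ by the identity on $\{|u|\ge A\}$. This preserves (12), and it changes nothing unless $\sup_t|u_t|\ge A$. Before and after the change, $|\ell|\le C(T/h)(1+\sup_t|u_t|)$. For moderate laws, $\sup_t|u_t|$ is bounded in $L^2$. The effect on (13) and (14) thus tends to zero uniformly as $A\to\infty$. Fix a large $A$.

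Second, replace the truncated map by $R_l$ from Lemma 4.1. We use a consequence of Lusin's theorem. If two sequences of random points have tight, uniformly absolutely continuous laws, and their distance tends to zero in probability, then so does the distance between their images under a fixed Borel map. Tightness is not needed for the truncated $R$ and $r$, which are the identity and zero outside a bounded strip.

The laws at the jump times are uniformly absolutely continuous, by (11) and the lower bound on $r_l$. Induction over the finitely many jumps shows that the new trajectory and its log-Jacobians converge in probability to the old ones, uniformly in the starting law. For moderate laws the same holds for $\pi$ at the jump times, and hence at all times by (10). The changes in $u$ and the possible decreases in $\ell$ are bounded independently of $l$. So the effect on (12)–(14) tends to zero. Fix a large $l$.

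Third, write $R_l$ as the time-one map of a compactly supported time-dependent vector field that vanishes near both ends of its time interval. Replace each jump by this field, run at speed $1/h'$ during the last $h'$ units of the step. As $h'\to0$, the oscillation of the record in these windows tends to zero. By Gronwall's inequality, the trajectory outside the windows and the total log-Jacobian converge to those with instantaneous jumps, uniformly in $x_0$. The displacement and log-Jacobian produced by the field are bounded independently of $h'$, so the preceding argument applies again.

We obtain an equation $dx=w(t,x)\,dt+(dY,0)$ on $[-1,T]$. The field $w$ is smooth, is globally Lipschitz in $x$, and vanishes near both ends of the cycle. Inequality (12) holds with $1$ added to its right side. For moderate laws, (14) holds with a larger $C$, and (13) holds with $2\delta$ outside a fixed set of times of length at most one.

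*Step 4: repetition.* Extend $w$ periodically, and add a clock coordinate on a circle of length $T+1$. Add also $m-3$ constant coordinates in $(0,1)$. This gives an autonomous equation on

$$
\mathbb M=\Sigma\times S^1\times(0,1)^{m-3}.
$$

Start it from the uniform law on $\{0\le u\le1\}$. By the modified (12), all sufficiently late cycles have moderate starting laws, conditionally on the initial phase and uniformly in it. From (14), Lemma 2.2(b) and Theorem 3.2,

$$
\limsup_{t\to\infty}-\frac1t\mathbb E\log J_t\le\frac{\chi_*T+C\sqrt T}{T+1}.\tag{15}
$$

By Lemma 2.2(a), there is a time $\tau$, depending on $\delta$ but not on $T$, after which the mean square effect of a wrong initial state is at most $\delta$. The phase at any given time is uniform. Hence

$$
\limsup_{t\to\infty}\mathbb E\|\rho_t-\pi(x_t)\|_F^2\le6\delta+\frac{2(\tau+2)}{T+1}.\tag{16}
$$

*Step 5: placing the filter on $\mathbb S$.* Choose $\theta^1,\dots,\theta^p$ such that the states $\rho_{\theta^i}$ form a $\delta$-net of $\mathbb S$. Partition $\mathbb M$ into Borel sets $E_i$ according to which of these states is nearest to $\pi(x)$.

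Apart from the preparation stage, which has probability $1/(T+1)$, the laws of the filter at late times are tight and uniformly absolutely continuous. By the Lebesgue density and Vitali covering theorems, there are finitely many disjoint closed balls in $\mathbb M$, each labelled by an index $i$, with the following property. At every late time, with probability at least $1-\delta-1/(T+1)$, the filter lies in one of the balls and in the set $E_i$ with the same label.

Embed $\mathbb M$ in a small ball of $\Theta$ as a thickened torus times a cube, using $\arctan u$ as the normal coordinate. Then apply a compactly supported diffeomorphism of $\Theta$ that moves each ball labelled $i$ into $\{\theta:\|\rho_\theta-\rho_{\theta^i}\|_F<\delta\}$. Such a map exists because $\Theta$ is connected: shrink the balls and then move their centers. Transport the equation by this embedding. On the event just described,

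$$
\|\rho_t-\rho_{\theta_t}\|_F\le\operatorname{dist}(\rho_t,\mathbb S)+2\|\rho_t-\pi(x_t)\|_F+2\delta.
$$

The embedding has log-Jacobian $O(1+\log(1+|u|))$, so (15) is unchanged and Definition 2.1 is satisfied. Take $\delta$ small and then $T$ large. The theorem follows from (15), (16) and Lemma 2.2(b). $\square$

**Corollary 4.1 (conservation law).** Suppose Assumption 2.1 holds, and let $m\ge3$.

(a) For every $\mathbb S$ as in Theorem 4.2, the infimum in Problem 4.1 is $\int\operatorname{dist}(\rho,\mathbb S)^2d\mu$.

(b) For every nonscalar observable $X$,

$$
\lim_{\varepsilon\downarrow0}\chi_m(\varepsilon)=\lim_{\varepsilon\downarrow0}\ \inf_{m'\ge1}\chi_{m'}(\varepsilon)=\chi_*.
$$

The same holds with $\mathcal E$ in place of $\mathcal E_X$.

*Proof.* No point of $\mathbb S$ is closer to $\rho_t$ than $\operatorname{dist}(\rho_t,\mathbb S)$, so Theorem 4.2 gives (a). For (b), Theorem 4.1 gives the lower bound. For the upper bound, apply Theorem 4.2 to a family passing through a fine net of $\mathbb D$. The two error criteria are linked by $\mathcal E_X\le\|X\|_F^2\,\mathcal E$ for the readout $o(\theta)=\operatorname{Tr}X\rho_\theta$. $\square$

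**Remark 4.1.** Let $\Lambda=\limsup_t-t^{-1}\mathbb E\log\sigma_{\min}(\partial\theta_t/\partial\theta_0)$ be the fastest decay rate of a filter, where $\sigma_{\min}$ is the smallest singular value. Then $\chi\le m\Lambda$, so every sufficiently accurate filter satisfies

$$
m\Lambda\ge\chi_*-\delta.
$$

If $g$ is constant, $\Lambda$ is at most the Lipschitz constant of $f$. Equations can thus be removed only at the price of faster dynamics. If $\|L_0\|_F^2=n$ and $\eta<1$, then (7) gives $\chi_*\ge(1-\eta)n^2$. If $\eta=1$, then $\chi_*\le n\|M\|_{\mathrm{op}}^2$.

**Remark 4.2.** Corollary 4.1(a) applies to the normalized exponential families of Gao et al. (2019, 2020) with $m\ge3$. It does not conflict with their short-time analysis, since the coefficients constructed here vary on very fine scales. For the same reason, Theorem 4.2 is an existence result and does not give a fast algorithm.

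## 5. Comparison at a Fixed Accuracy

The accuracy required in Theorem 4.1 depends on the system. We now give a bound for every accuracy, and compare a filter with the constant estimate $\rho_*$, whose error is $v=\int\|\rho-\rho_*\|_F^2\,d\mu$.

Suppose $F_1\rho_*\ne0$, and put $\kappa_u=e^{u\mathscr L}F_1\rho_*$. Define the Gramian $G$ on $\mathbb A$ by

$$
\langle X,GX\rangle=\int_0^1\langle X,\kappa_u\rangle^2du.
$$

Let $a$ be its trace and $b$ its largest eigenvalue.

**Theorem 5.1.** Under Assumption 2.1, every filter satisfies

$$
\chi\ge\frac{\big(a-\sqrt{\mathcal E}\,(\sqrt a+\sigma\sqrt b)\big)_+^2}{2bv}-\frac{\sigma^2}2.
$$

*Proof.* Let

$$
Z=\int_k^{k+1}\kappa_{k+1-u}\,dY_u,\qquad \xi=\rho_{k+1}-\rho_*,\qquad \hat\xi=\mathbb E[\xi\mid\theta_{k+1}].
$$

For a deterministic scalar function $\phi$, Itô's formula gives

$$
\mathbb E\Big[\rho_{k+1}\int_k^{k+1}\phi_u\,dY_u\Big]=\int_k^{k+1}\phi_u\,e^{(k+1-u)\mathscr L}F_1\mathbb E\rho_u\,du.
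$$

Since $\mathbb E\rho_u\to\rho_*$ and $s(\rho_*)=0$, we get $\mathbb E\langle\xi,Z\rangle\to a$. Splitting $dY=dW+s\,dt$ gives $(\mathbb E\|Z\|_F^2)^{1/2}\le\sqrt a+\sigma\sqrt b+o(1)$. Conditional expectation is the best readout, so

$$
\mathbb E\langle\hat\xi,Z\rangle\ge a-\sqrt{\mathcal E}\,(\sqrt a+\sigma\sqrt b)-o(1),\qquad \mathbb E\langle\hat\xi,G\hat\xi\rangle\le bv+o(1).
$$

Under $\operatorname{Law}(\hat\xi)\otimes\mathcal W$, the exponential of $\lambda\langle\hat\xi,Z\rangle-\frac12\lambda^2\langle\hat\xi,G\hat\xi\rangle$ has mean one. By the variational formula for relative entropy, $D_k(\theta_{k+1})$ is at least the physical mean of this exponent. Optimize over $\lambda\ge0$ and apply Theorem 3.1. $\square$

As an example, let $\bar H=\operatorname{Diag}\{2,4,\dots,2^n\}$, and let $\bar L$ have zero diagonal and all other entries $n^{-1/2}$. By Lemma 2.1 there are systems $(H_\omega,L_\omega)$ that satisfy Assumption 2.1, with $H_\omega-\omega\bar H\to0$ and $L_\omega\to\bar L$ as $\omega\to\infty$.

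**Corollary 5.1.** Fix $n\ge2$ and $0<\eta<1$. For these systems and all sufficiently large $\omega$, every filter with $\mathcal E\le\eta(1-\eta)v/300$ satisfies

$$
m\Lambda\ge\chi\ge\frac{\eta(1-\eta)(n-1)^2}{50}-1.
$$

*Proof.* Let $\bar\mu$ be a limit point of the invariant laws. Dividing the stationarity equation by $\omega$ shows that $\bar\mu$ is invariant under conjugation by $e^{\mathrm it\bar H}$. Its mean is therefore diagonal, and the diagonal entries of $\mathscr L\rho_*=0$ force this mean to be $I/n$. In particular, the shift used to normalize $s(\rho_*)$ tends to zero.

Write $l=\operatorname{Tr}\bar L\rho$. Stationarity of $\operatorname{Tr}\rho^2$ gives, under $\bar\mu$,

$$
2(1-\eta)\,\mathbb E\operatorname{Tr}\rho^2\bar L^2=\mathbb E\big[2(1+\eta)\operatorname{Tr}(\rho\bar L\rho\bar L)-8\eta\,l\operatorname{Tr}\rho^2\bar L+4\eta\,l^2\operatorname{Tr}\rho^2\big].
$$

The differences $2^j-2^k$, $j\neq k$, are distinct. Averaging over conjugations thus replaces any bilinear expression $Q(\bar L,\bar L)$ by $n^{-1}\sum_{j\ne k}Q(E_{jk},E_{kj})$, where $E_{jk}$ are the matrix units. In particular, $\bar L^2$ becomes $(1-1/n)I$. The averages of $\operatorname{Tr}(\rho\bar L\rho\bar L)$, $l\operatorname{Tr}\rho^2\bar L$ and $l^2$ all have modulus at most $1/n$. Hence

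$$
\limsup_{\omega\to\infty}v\le\frac8{(1-\eta)(n-1)},\qquad\limsup_{\omega\to\infty}\sigma^2\le\frac4n.
$$

Averaging the linear equation for $\kappa_u$ in the rotating frame shows that its diagonal tends to zero, and that its other entries are

$$
2\sqrt\eta\,n^{-3/2}e^{-(1-1/n)u}e^{-\mathrm i\omega(2^j-2^k)u}+o(1).
$$

So $G$ tends to a multiple of the projection onto the off-diagonal matrices, with

$$
a\to\frac{2\eta}n\big(1-e^{-2(1-1/n)}\big)>\frac{5\eta}{4n},\qquad \frac ab\to n(n-1).
$$

In the limit, $\sigma\sqrt b\le\sqrt a$ and $\mathcal E\le0.043\,a$. The numerator in Theorem 5.1 then exceeds $a^2/3$, and the limiting bound is at least $\frac5{192}\eta(1-\eta)(n-1)^2-1$. This is strictly larger than the stated bound. $\square$

## 6. Conclusions

For generic homodyne systems and the filters of Definition 2.1, the best long-run error on a connected chart of dimension at least three is purely geometric. The resource that high accuracy requires is volume contraction. Its sharp limiting value is (7), for every dimension $m\ge3$ and every nonscalar observable. Three questions remain open: i) sharpness in dimensions one and two; ii) the exact value of $\chi_m(\varepsilon)$ for positive $\varepsilon$; and iii) optimal designs when the derivatives of $f$ and $g$ are bounded in advance.

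## Appendix

**Proof of Lemma 2.1.** The assumption fails exactly when certain minors, polynomial in the real coordinates of $(H,L)$, vanish. One example therefore suffices. After complexification,

$$
F_1=\sqrt\eta\,(L\otimes I+I\otimes L^*),\qquad F_0=K\otimes I+I\otimes K^*+(1-\eta)L\otimes L^*,
$$

where $^*$ denotes entrywise conjugation and $K=-\mathrm iH-\frac12L^\dagger L-\frac\eta2L^2$.

Take $L=(1+\mathrm i)\operatorname{Diag}\{2,\dots,2^n\}$, and let all entries of $H$ equal one. For $j\ne k$, the terms $K_{jk}E_{jk}\otimes I$ and $K_{jk}^*I\otimes E_{jk}$ of $F_0$ are eigenvectors of $\operatorname{ad}F_1$. Their eigenvalues $\sqrt\eta(1\pm\mathrm i)(2^j-2^k)$ are distinct and nonzero, and the rest of $F_0$ commutes with $F_1$. The generated complex algebra contains each of these terms, and hence contains $\mathfrak{sl}_n\otimes I+I\otimes\mathfrak{sl}_n$. This settles the case $\eta=1$.

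If $\eta<1$, the algebra also contains $L_0\otimes L_0^*$ modulo scalars. This element generates the irreducible module $\mathfrak{sl}_n\otimes\mathfrak{sl}_n$. The three summands span $\mathfrak{sl}(n^2,\mathbb C)$. $\square$

**Proof of Lemma 2.2.** Let $\mathcal G$ be the connected group with Lie algebra $\mathfrak s$. It contains every map $X\mapsto VXV^\dagger$ with $V\in SL(n,\mathbb C)$. Let $\Gamma\subset\mathcal G$ be the semigroup of products of the maps $e^{uF_1}$ and $e^{tF_0}$, $t>0$, that have positive total time, scaled to determinant one.

By the accessibility theorem for right-invariant systems (Jurdjevic & Sussmann, 1972), the products of total time at most one have nonempty interior in $\mathcal G$. By (3), each product lies in the support of some $\Phi_t$ up to scale, since a step record can be approximated by continuous ones.

(a) The interior of $\Gamma$ is an open semigroup. It contains an element with distinct eigenvalues whose arguments are rational multiples of $\pi$. For $\eta=1$, this refers to the underlying matrix in $SL(n,\mathbb C)$. Some power of this element is diagonalizable with positive eigenvalues. Given $\rho$ and $\rho'$, a small perturbation of that power gives $\gamma\in\Gamma$ with a simple dominant eigenvalue whose spectral projection annihilates neither state. Then $\gamma^k\cdot\rho$ and $\gamma^k\cdot\rho'$ have the same limit.

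Every pair therefore comes within distance $\delta$ with positive probability. By continuity and compactness, this happens before a fixed time $t_0$ with probability at least some $p>0$, uniformly in the pair. Positivity and preservation of the mean trace give

$$
\mathbb E^\rho\|\Phi_t\cdot\rho-\Phi_t\cdot\rho'\|_1\le2\,\mathbb E_{\mathcal W}\|\Phi_t(\rho-\rho')\|_1\le2\|\rho-\rho'\|_1.
$$

By the strong Markov property, the supremum in (a) is at most $2\delta+2(1-p)^{\lfloor t/t_0\rfloor}$.

(b) Suppose $\mathscr L$ had two stationary states. The line through them would contain a singular stationary state $\varrho$. Since $\mathbb E_{\mathcal W}\Phi_t\varrho=\varrho$, the range of $\gamma\varrho$ would lie in that of $\varrho$ for all $\gamma\in\Gamma$. By analyticity the same would hold for all $\gamma\in\mathcal G$, which is false. So the stationary state $\rho_*$ is unique. A unique stationary state of a finite-dimensional Lindblad equation attracts every state (Schirmer & Wang, 2010).

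By compactness there is an invariant law $\mu$ on $\mathbb K$, and its mean is $\rho_*$. By (a), for large $\tau$ the state $\rho_t$ is close in mean to the filter started from $I/n$ at time $t-\tau$. The record on that window has law $\mathbb P^{\mathbb E\rho_{t-\tau}}$, which converges in total variation to $\mathbb P^{\rho_*}$. The same approximation applies to the stationary process. Hence the law of $\rho_t$ converges to $\mu$.

The generator of (1) is $V_0+sV_1+\frac12V_1^2$, where $V_i(\rho)=F_i\rho-(\operatorname{Tr}F_i\rho)\rho$. By Assumption 2.1, the fields $V_0+sV_1$ and $V_1$ and their brackets span every tangent space of the trace-one hyperplane if $\eta<1$, and of $\mathbb K$ if $\eta=1$. By the hypoellipticity theorem of Hörmander (1967), $\mu$ has a smooth density there. The density has compact support, so it is bounded.

(c) The identity

$$
\operatorname{Tr}(X\gamma\rho)\operatorname{Tr}(\gamma\rho')=\operatorname{Tr}(\gamma\rho)\operatorname{Tr}(X\gamma\rho')
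$$

holds on an open subset of $\mathcal G$, and hence on all of $\mathcal G$. By scaling and continuity, it holds for $\gamma\rho=V\rho V^\dagger$ with any matrix $V$. Take $V=e_1\psi^\dagger+e_2\phi^\dagger$, where $e_1$ and $e_2$ are unit eigenvectors of $X$ with different eigenvalues. This gives

$$
(\psi^\dagger\rho\psi)(\phi^\dagger\rho'\phi)=(\phi^\dagger\rho\phi)(\psi^\dagger\rho'\psi).
$$

Summing over $\phi$ in an orthonormal basis yields $\rho=\rho'$. $\square$

**Proof of Lemma 4.1.** Fix $\delta\in(0,1)$. Divide $U$, up to a null set, into finitely many open rectangles $Q_j$ of diameter less than $\delta$. Put

$$
E_{jk}=\{x:Rx\in Q_j,\ k\delta\le r(x)<(k+1)\delta\}.
$$

Injectivity gives $\sum_ke^{k\delta}|E_{jk}|\le|Q_j|$.

Take $\delta_1$ much smaller than $\delta$. By the Lebesgue density and Vitali covering theorems, there are finitely many disjoint closed discs $B_i\subset U$ that cover all but area $\delta_1$, each with a label $(j,k)$ such that $|B_i\cap E_{jk}|\ge(1-\delta_1)|B_i|$. For fixed $j$, the numbers $e^{(k-1)\delta}|B_i|$ sum to at most $e^{-\delta/2}|Q_j|$. We can thus choose disjoint smooth closed discs $B_i'\subset Q_j$ with exactly these areas.

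The complement of the discs $B_i'$ has area at least $(1-e^{-\delta/2})|U|>2\delta_1$. Hence there is a smooth function $J\ge e^{-c_0-2}$ that equals $e^{(k-1)\delta}$ on $B_i$, equals one near the boundary of $U$, and has integral $|U|$. To obtain it, interpolate in thin collars of the discs and add a nonnegative bump between them.

By the disc theorem (Hirsch, 1976, Chapter 8), some diffeomorphism $\psi$, compactly isotopic to the identity, maps each $B_i$ onto $B_i'$. The area forms $\omega_0=J\,dx$ and $\omega_1=\psi^*dx$ agree outside a compact set. They have equal integrals over $U$ and over each $B_i$. So $\omega_1-\omega_0=d\alpha$, where $\alpha$ has compact support and zero integral along each $\partial B_i$. After subtracting an exact form, $\alpha$ restricts to zero on these circles.

Following Moser (1965), define the vector field $X_t$ by $i_{X_t}\big((1-t)\omega_0+t\omega_1\big)=-\alpha$. It is tangent to the circles. Its time-one map $\phi$ preserves each $B_i$ and satisfies $\phi^*\omega_1=\omega_0$. Therefore $\psi\circ\phi$ has Jacobian $J$ and maps $B_i$ into $Q_j$. Outside a set of area at most $\delta_1(1+|U|)$, it is within $\delta$ of $R$, and $|\log J-r|\le2\delta$. Let $\delta\to0$. $\square$
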